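\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Hi}{H_{\rm int}}
\newcommand{\Hb}{H_{\rm bd}}
\newcommand{\cH}{\mathcal H_\rho}
\newcommand{\cL}{\mathcal L_{\rho,M}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]

\begin{document}
\begin{center}
{\large\bfseries Sharp Width Bounds for Holomorphic Cauchy Networks\\[3pt] in High Dimensions\par}
\vspace{8pt}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Holomorphic Cauchy Networks (HCNs) were introduced by Wang to learn the log-Laplace transforms of high-dimensional reflected Brownian motions (RBMs). Their approximation theorem fixes the dimension $d$ and does not bound the width. We determine how the width must grow with $d$, keeping the architecture, the value-and-derivative norm, the exact identities and the denominator margin of that theorem. For normalized holomorphic targets on a centered polydisc enlarged by a factor $\rho$, and for every tolerance $\rho^{-n-1}<\eta<\rho^{-n}$ with $n\ge2$, the optimal interior and boundary interaction widths have exact orders $d^{n-1}$ and $d^n$. For logarithms of Laplace transforms of positive measures with a bounded exponential moment, the orders fall to $d$ and $d^2$, with polynomial dependence on $1/\eta$. When the moment is small and $d\ge\eta^{-2}$, the exact orders are $d/\eta^2$ and $d^2/\eta^2$. As the moment grows, the exponent of $1/\eta$ must tend to infinity. All lower bounds allow arbitrarily large weights. For every stable Harrison--Reiman RBM, we also approximate the interior log transform on an explicit polydisc with no explicit dependence of the width on $d$ and no holomorphic-log assumption.
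\end{abstract}

\section{Introduction}\label{sec:intro}
The stationary law of a reflected Brownian motion (RBM) describes long-run congestion in a heavily loaded queueing network \citep{HR,HW}. It is rarely explicit, and the networks of interest have many stations. \citet{DZ} proposed to learn the logarithms of its interior and boundary Laplace transforms with neural networks and then to recover tail probabilities by numerical inversion. Such a method can scale only if these $d+1$ functions have representations whose size grows moderately with the dimension $d$.

\citet{Wang} introduced Holomorphic Cauchy Networks (HCNs) for this task, using the rational activation of \citet{LXZ}. These networks share blocks across coordinates and faces, and they satisfy the normalization and face-independence identities exactly. Theorem~1 of \citet{Wang} states that they approximate constrained holomorphic targets, together with their first derivatives, on compact polydiscs and with denominators bounded away from zero. Like the theorem of \citet{PW}, it is a density result. It does not say whether the width grows linearly, polynomially or exponentially in $d$.

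Existing quantitative theory leaves this question open. Rates for smooth and analytic targets are mostly studied with the dimension fixed \citep{Mhaskar,Maiorov,GV}. Polynomial dependence on $d$ at fixed accuracy is known for shallow approximation of radial functions and of certain deep networks \citep{SES,VJOB}, and Taylor truncation gives quasi-polynomial tractability for some smooth classes \citep{Vybiral}. Maurey's sampling method \citep{Pisier} gives the rates of \citet{Barron}, uniform approximation of Barron functions with $O(d/\eta^2)$ units \citep{CPV}, and upper bounds on approximate tensor rank \citep{ERV}. A Laplace transform is an average of ridge functions, so sampling applies to it directly. An HCN, however, must approximate its logarithm.

We replace the density theorem by upper and lower bounds on the width. Theorem~\ref{thm:hol} treats general holomorphic targets. It shows that the optimal interaction width is of the order of an integer power of $d$, and it locates exactly the tolerances at which the exponent increases by one. The upper bound combines classical polynomial approximation with a way of sharing one block among many labels. The main point is the matching lower bound, which has no logarithmic loss and holds up to each threshold.

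Transforms of positive measures behave much better. Theorem~\ref{thm:lap} shows that, under a bound on one exponential moment, their logarithms need interior width only linear in $d$ and polynomial in $1/\eta$. For small moments, it gives the exact order in both variables. For large moments, it shows that the sampling rate $d/\eta^2$ is false, so passing to the logarithm has an unavoidable cost. Theorem~\ref{thm:rbm} removes the factor $d$ for stationary RBMs, under a condition stated in terms of the model parameters.

Section~\ref{sec:setting} recalls the transforms and the architecture, and Section~\ref{sec:results} states the theorems. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss their scope. The appendices contain the proofs.

\section{RBM Transforms and Holomorphic Cauchy Networks}\label{sec:setting}
\subsection{Stationary and boundary transforms}
An RBM in $\RR_+^d$ has the form
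\[
Z(t)=Z(0)+\mu t+B(t)+RY(t),
\]
where $B$ is a centered Brownian motion with covariance $t\Sigma$, and the nondecreasing process $Y_k$ starts at zero and grows only when $Z_k=0$. Its stationary law $\nu_0$ has mass $m_0=1$. Its $k$th boundary measure $\nu_k$ is carried by $\{z_k=0\}$ and has mass $m_k=-(R^{-1}\mu)_k>0$. The functions to be learned are
\begin{equation}\label{eq:laplace}
F_k=\log\phi_k,\qquad \phi_k(\theta)=\int_{\RR_+^d}e^{-\theta^{\mathsf T}z}\,\nu_k(dz),\qquad k=0,\ldots,d.
\end{equation}
They satisfy
\begin{equation}\label{eq:identities}
F_k(0)=\log m_k\quad(0\le k\le d),\qquad \partial_kF_k=0\quad(1\le k\le d).
\end{equation}
We fix positive masses $m_k$, with $m_0=1$, and call any holomorphic tuple satisfying \eqref{eq:identities} a \emph{target}. A target is \emph{separable} if each $F_k$ is a sum of univariate functions.

\subsection{Shared blocks and exact constraints}
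A Cauchy block of width $H$ is a constant plus a complex linear combination of $H$ units $\sigma_h\circ\ell_h$. Here the preactivations $\ell_h$ are complex affine functions, and
\[
\sigma_h(z)=\frac{\alpha_hz+\beta_h}{z^2+s_h^2},\qquad \alpha_h,\beta_h\in\CC,\quad s_h>s_{\min}>0.
\]
Fix $d\ge2$, distinct embeddings $e_1,\ldots,e_d\in\CC^{p_e}$ and distinct embeddings $b_1,\ldots,b_d\in\CC^{p_b}$. The network of \citet{Wang} consists of two coordinate blocks $q_{\rm int},q_{\rm bd}$ and two interaction blocks $g_{\rm int},g_{\rm bd}$:
\begin{align*}
f_0(\theta)&=\sum_j[q_{\rm int}(\theta_j,e_j)-q_{\rm int}(0,e_j)]+g_{\rm int}(\theta)-g_{\rm int}(0),\\
f_k(\theta)&=\log m_k+\sum_{j\ne k}[q_{\rm bd}(\theta_j,e_j,b_k)-q_{\rm bd}(0,e_j,b_k)]+g_{\rm bd}(\theta_{-k},b_k)-g_{\rm bd}(0,b_k).
\end{align*}
The vector $\theta_{-k}$ is obtained by deleting $\theta_k$ and keeping the other coordinates in order. Every such network satisfies \eqref{eq:identities}. A \emph{coordinate-only} network has no interaction blocks.

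\section{Width Bounds in High Dimensions}\label{sec:results}
\subsection{The error norm and minimal widths}
Let $D(c,r)$ be the open polydisc with center $c$ and radii $r_j>|c_j|$, and let $K$ be its closure. Fix $r_0\in(0,1]$ with $r_j\ge r_0$ for all $j$. We use the norm of \citet{Wang},
\[
\|F\|=\max\bigl\{\|F\|_\infty,\ \max_j\|\partial_jF\|_\infty\bigr\},\qquad \|F\|_\infty=\sup_K|F|.
\]
A network \emph{$\eta$-approximates} a target if none of its denominators vanishes on the inputs arising from $K$ and $\max_k\|f_k-F_k\|<\eta$.

For a class $\mathcal F$ of targets, let $\Hi(\mathcal F,\eta)$ be the least $H$ such that every target in $\mathcal F$ is $\eta$-approximated by a network whose block $g_{\rm int}$ has width at most $H$. Define $\Hb(\mathcal F,\eta)$ in the same way for $g_{\rm bd}$. These definitions place no restriction on the weights or on the widths of the other blocks.

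Our upper bounds hold in a stronger sense. The interior and boundary bounds are attained by one network, and the bounds on $\Hi$ and $\Hb$ are attained with zero coordinate blocks. For any prescribed $s_*>s_{\min}$, all constructed units have scale $s_*$, and their denominators have modulus at least $\tfrac34s_*^2$ on the inputs arising from $K$.

\subsection{General holomorphic targets}
For $\rho>1$, let $\cH$ consist of the targets that are holomorphic near the closure of $D(c,\rho r)$ and satisfy there
\[
|F_k-F_k(c)|\le1,\qquad |\partial_jF_k|\le1/\rho\qquad\text{for all }j,k.
\]
Equivalently, the dilations $F_k(c+\rho(\theta-c))-F_k(c)$ lie in the unit ball of $\|\cdot\|$. Put $\chi=1$ if $c=0$, and $\chi=2$ otherwise.

\begin{theorem}[Constrained HCN approximation with optimal width]\label{thm:hol}
Let $\rho>1$ and $\eta>0$.
\begin{enumerate}
\item[(i)] \textbf{Separable targets.} If $n\ge1$ and $\eta>\chi\rho^{-n-1}$, every separable target in $\cH$ is $\eta$-approximated by a coordinate-only network whose interior and boundary widths are at most $d\lceil n/2\rceil$ and $d(d-1)\lceil n/2\rceil$. If $\eta<1/\rho$ and $d\ge8$, the worst-case widths are at least $d/(C\log d)$ and $d^2/(C\log d)$, where $C$ depends only on $\rho\eta,r_0,p_e,p_b$.
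\item[(ii)] \textbf{General targets.} Let $n\ge2$. If $\eta>\chi\rho^{-n-1}$, then
\begin{equation}\label{eq:hol-upper}
\Hi(\cH,\eta),\ \ \frac1d\Hb(\cH,\eta)\ \le\ n2^n\binom{d+n-1}{n-1}.
\end{equation}
If $\eta<\rho^{-n}$ and $d\ge4n$, then
\begin{equation}\label{eq:hol-lower}
\Hi(\cH,\eta),\ \ \frac1d\Hb(\cH,\eta)\ \ge\ \delta\Bigl(\frac{d}{Cn}\Bigr)^{n-1},\qquad \delta=\min\Bigl\{1,\log\frac{\rho^{-n}}\eta\Bigr\},
\end{equation}
where $C$ depends only on $r_0$.
\end{enumerate}
In particular, for $c=0$, $n\ge2$ and every fixed $\eta\in(\rho^{-n-1},\rho^{-n})$,
\begin{equation}\label{eq:stairs}
\Hi(\cH,\eta)\asymp d^{n-1},\qquad \Hb(\cH,\eta)\asymp d^{n}\qquad(d\to\infty).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:hol}. For the lower bound, a contractive projection turns a block of width $H$ into a tensor of rank at most $H$. If such tensors reduced every error by any fixed factor, then repeated approximation of the residual would recover most signs of a random tensor. Counting sign patterns rules this out unless $H$ is large.

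For $d\ge n$, the right side of \eqref{eq:hol-upper} is at most $(87d/n)^{n-1}$. The two bounds therefore have the same form even when $n$ grows with $d$.

Theorem~\ref{thm:hol} contains Theorem~1 of \citet{Wang}. Indeed, let $F$ be any target on a larger concentric polydisc. Then $F_k(0)+(F_k-F_k(0))/A$ defines a target in $\cH$ for some $\rho>1$ and $A>0$, and the factor $A$ can be restored in the output weights. A prescribed coordinate component is handled by approximating the residual.

\subsection{Log-Laplace targets}
Let the center $c$ be real. For $M>0$, let $\cL$ consist of the targets \eqref{eq:laplace} generated by positive measures $\nu_k$ on $\RR_+^d$ for which
\begin{equation}\label{eq:class}
\phi_k(c-\rho r)\le e^M\phi_k(c)<\infty,\qquad \phi_k\ne0\ \text{ on }D(c,\rho r),\qquad 0\le k\le d.
\end{equation}
The first condition bounds one exponential moment. The second is the holomorphic-log assumption, and it follows from the first when $M<\log2$. The dependence between coordinates is otherwise arbitrary.

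\begin{theorem}[Width for log-Laplace transforms]\label{thm:lap}
Let $\rho>1$.
\begin{enumerate}
\item[(i)] \textbf{Upper bounds.} There are $C,M_0>0$, depending only on $\rho$, such that for all $M>0$ and $0<\eta<1$,
\[
\Hi(\cL,\eta),\ \ \frac1d\Hb(\cL,\eta)\ \le\ \frac{Cd}{(r_0\eta)^2}\max\Bigl\{1,\frac M{M_0}\Bigr\}^{2n},\qquad n=\Bigl\lceil C\log\frac{2+M}{r_0\eta}\Bigr\rceil.
\]
\item[(ii)] \textbf{Lower bounds.} For every $M>0$ there is $C=C(\rho,M)$ such that, for $d\ge10$ and $0<\eta\le1/C$,
\[
\Hi(\cL,\eta),\ \ \frac1d\Hb(\cL,\eta)\ \ge\ \frac dC\min\{d,\eta^{-2}\}.
\]
\item[(iii)] \textbf{Growth of the accuracy exponent.} For every integer $\gamma\ge1$ there are $M$ and $C$, depending only on $\rho$ and $\gamma$, and a sequence of tolerances $\eta\to0$, such that
\[
\Hi(\cL,\eta)\ge\tfrac34\eta^{-\gamma}\qquad\text{whenever }d\ge C\log(1/\eta).
\]
\end{enumerate}
In particular, for fixed $r_0$ and $M\le M_0$, uniformly over small $\eta$ and $d\ge\eta^{-2}$,
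\begin{equation}\label{eq:sharp}
\Hi(\cL,\eta)\asymp\frac d{\eta^2},\qquad \Hb(\cL,\eta)\asymp\frac{d^2}{\eta^2}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:lap}. The upper bound expands the logarithm in products of moments and samples each product separately. The lower bounds use explicit compound Poisson laws and mixtures of two such laws.

For fixed $M$ and $r_0$, part~(i) gives interior width $O(d\,\eta^{-C\log(2+M)})$. By part~(iii), this exponent cannot be replaced by one independent of $M$, even if a larger power of $d$ is allowed. The bound also remains useful when $M$ grows. For $M=O(\log d)$ and fixed $\eta$ and $r_0$, it gives interior width $d^{1+o(1)}$.

\subsection{Dimension-free width for stationary RBM transforms}
Consider the class of \citet{HR}. Thus $R=I-Q^{\mathsf T}$, where $Q$ is substochastic with zero diagonal and spectral radius below one. Assume that $\Sigma$ is positive definite and that $R^{-1}\mu<0$, which is the stability condition. Vector inequalities are componentwise. Choose $v>0$ with $R^{-1}(\mu+v)\le0$, and set
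\[
\xi=R^{-1}\Bigl(\frac{\Sigma_{11}}{2v_1},\ldots,\frac{\Sigma_{dd}}{2v_d}\Bigr)^{\mathsf T}.
\]
When $R=I$ one may take $v=-\mu$, and then $\xi$ is the stationary mean.

\begin{theorem}[Stationary RBM transforms]\label{thm:rbm}
There are absolute constants $C$ and $\gamma$ with the following property. Suppose that $c=0$ and $\sum_jr_j\xi_j\le1/4$. Then $F_0=\log\phi_0$ is holomorphic on $D(0,3r/2)$. For every $0<\eta<1$ there is a block $g_{\rm int}$ of width at most $C(r_0\eta)^{-\gamma}$ such that
\[
\|g_{\rm int}-g_{\rm int}(0)-F_0\|<\eta.
\]
If $\sum_jr_j\xi_j\le1/200$, one may take $\gamma=2$.
\end{theorem}

The proof is in Appendix~\ref{app:rbm}. As an example, extend the correlated benchmark of \citet{Wang} to dimension $d$. It has $R=I$ and $\xi_j=1/j$. On the polydisc with all radii equal to $1/(200(1+\log d))$, interior width $O(\eta^{-2}\log^2d)$ suffices, whatever the correlations are.

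\section{Discussion}\label{sec:discussion}
\textbf{Holomorphy and positivity.} Holomorphy alone does not justify narrow networks. For $c=0$, $\rho=2$ and $\eta=10^{-3}$, the interior width in \eqref{eq:stairs} is already of order $d^8$. For log-Laplace targets with a bounded exponential moment it is $O(d)$. The gain comes from positivity: the moments of a measure on the orthant control the absolute sums of the Taylor coefficients of its transform.

\textbf{Parameter sharing.} In both \eqref{eq:stairs} and \eqref{eq:sharp}, the shared boundary block is wider than the interior block by a factor of order $d$. In the worst case, sharing therefore saves at most a constant factor over separate blocks for the faces. The proofs of the interaction lower bounds use only that each unit is a holomorphic function of an affine form. They remain valid for other holomorphic activations and for trainable embeddings of any dimension.

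\textbf{Scope and open questions.} These results concern representation. The constructions use large weights and give no training guarantee, and the polydiscs of Theorem~\ref{thm:rbm} need not contain a numerical inversion contour. The hard examples in Theorem~\ref{thm:lap} are not stationary RBM laws, so the boundary transforms of RBMs may admit better bounds. We have not closed the logarithmic gap in Theorem~\ref{thm:hol}(i). The order at the thresholds $\eta=\rho^{-n}$ and the best accuracy exponent for large $M$ also remain open.

\section{Conclusion}\label{sec:conclusion}
The HCN approximation theorem holds with explicit widths, and the dependence of the interaction widths on dimension can be determined up to constants. For general holomorphic targets, each improvement of the tolerance by a factor $\rho$ costs one further power of $d$. For log-Laplace targets with a bounded exponential moment, the interior and boundary widths are linear and quadratic in $d$ at every small tolerance. For stable Harrison--Reiman RBMs, on the polydiscs of Theorem~\ref{thm:rbm}, the interior width is bounded in terms of the tolerance and the smallest radius alone.

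\appendix
\numberwithin{equation}{section}
\section*{Appendices}
Appendix~\ref{app:tools} collects the common tools. Appendices~\ref{app:hol}, \ref{app:lap} and~\ref{app:rbm} prove Theorems~\ref{thm:hol}, \ref{thm:lap} and~\ref{thm:rbm}. Throughout, we write $x_j=(\theta_j-c_j)/r_j$, so that $K$ is the closed unit polydisc in $x$. The norm $\|\cdot\|$ still uses derivatives in $\theta$. The pairing $\langle w,x\rangle=\sum_jw_jx_j$ is bilinear, and $C$ may change from line to line.

\section{Mathematical Tools}\label{app:tools}
\subsection{Polynomials and shared labels}
Say that a polynomial has \emph{cost} at most $H$ if it is a locally uniform limit of blocks of width at most $H$ and scale $s_*$ whose preactivations tend to zero locally uniformly. The derivatives then converge locally uniformly as well. Cost is subadditive and does not increase under scalar multiplication.

\begin{lemma}[Cost of products of powers]\label{lem:cost}
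A polynomial of degree at most $l$ in one affine function has cost at most $\lceil l/2\rceil$. If $u_1,\ldots,u_j$ are affine functions and $l=l_1+\cdots+l_j$, then $\prod_iu_i^{l_i}$ has cost at most $l\prod_i(l_i+1)$.
\end{lemma}
\begin{proof}
Let $\deg P\le2H$ and $\varepsilon>0$. Partial fractions give
\[
\frac{P(u)}{\prod_{h=1}^H(1-h^2\varepsilon^2u^2)}=A_0+\sum_{h=1}^H\frac{A_hu+B_h}{1-h^2\varepsilon^2u^2}.
\]
The right side is a block with preactivations $\mathrm is_*h\varepsilon u$. Letting $\varepsilon\to0$ proves the first claim.

For the second, use the roots-of-unity decomposition of a monomial \citep{BBT}. Average $(\prod_i\zeta_i)(\sum_i\zeta_iu_i)^l$ over all choices of roots $\zeta_i^{l_i+1}=1$. A term $\prod_i u_i^{n_i}$ survives only if $n_i\equiv l_i\pmod{l_i+1}$ for every $i$. Since $\sum n_i=l$, this forces $n_i=l_i$. Hence the product is a linear combination of $\prod_i(l_i+1)$ powers, each of cost at most $l$.
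\end{proof}

The next lemma replaces the Lagrange interpolation over embeddings used by \citet{Wang}. It relies on the decay of the activation at infinity.

\begin{lemma}[Shared labels]\label{lem:labels}
Let $y_1,\ldots,y_J$ be distinct complex vectors. Let $P_i$ be polynomials on $\CC^p$ of cost at most $H_i$, and let $K'\subset\CC^p$ be compact. There is a block $q(z,y)$ of width at most $\sum_iH_i$ and scale $s_*$ such that each $q(\cdot,y_i)$ approximates $P_i$ plus a constant as closely as desired on $K'$, together with first derivatives. Its denominators on these inputs have modulus at least $\tfrac34s_*^2$.
\end{lemma}
\begin{proof}
Approximate $P_i$ by a block $q_i$ whose preactivations have modulus at most $s_*/2$ on $K'$. Choose a linear functional $\lambda$ that takes distinct values on the labels. Add $T\lambda(y-y_i)$ to every preactivation of $q_i$, and sum the resulting blocks. At $y=y_i$, the units of $q_i$ are unchanged. As $T\to\infty$, all other preactivations tend to infinity uniformly on $K'$. Those units and their $z$-derivatives therefore tend to zero, and their denominators tend to infinity.
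\end{proof}

\noindent\textbf{From polynomials to networks.} Suppose that polynomials $P_0,\ldots,P_d$ vanish at $x=0$, that $P_k$ does not involve $x_k$ for $k\ge1$, and that
\begin{equation}\label{eq:reduce}
\|F_k-F_k(c)-P_k\|<\eta/\chi\qquad(0\le k\le d).
\end{equation}
Anchoring replaces an error $E(\theta)$ by $E(\theta)-E(0)$. This removes constants and at most doubles the norm. If $c=0$, it leaves the error in \eqref{eq:reduce} unchanged. Lemma~\ref{lem:labels} therefore gives an $\eta$-approximation in which the width of $g_{\rm int}$ is at most the cost of $P_0$, and the width of $g_{\rm bd}$ is at most the sum of the other costs. If all $P_k$ are separable, apply the lemma instead to their univariate parts, with labels $e_j$ and $(e_j,b_k)$. This gives a coordinate-only network.

\subsection{Random polynomials and multilinear projections}
Let $P$ have degree at most $l\ge1$. For $x$ on the unit torus and real $\varphi_j$, the function $t\mapsto P((e^{\mathrm it\varphi_j}x_j)_j)$ has exponential type at most $l\max_j|\varphi_j|$. By Bernstein's inequality, its derivative is bounded on $\RR$ by $l\max_j|\varphi_j|\,\|P\|_\infty$. In particular,
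\begin{equation}\label{eq:bernstein}
\|P\|\le(l/r_0)\|P\|_\infty.
\end{equation}
The following lemma is the Kahane--Salem--Zygmund argument \citep[Chapter~6]{Kahane}.

\begin{lemma}[Random sums]\label{lem:random}
Let $G_1,\ldots,G_N$ be independent centered random polynomials of degree at most $l$ in $p$ variables, with $\|G_i\|_\infty\le2$. With probability at least $1/2$,
\[
\Bigl\|\sum_iG_i\Bigr\|_\infty\le C\sqrt{Np\log(2l)},
\]
where $C$ is absolute.
\end{lemma}
\begin{proof}
Consider the $(8l)^p$ points whose coordinates are $(8l)$th roots of unity. By the derivative bound above, the maximum of $|P|$ on these points is at least $(1-\pi/8)\|P\|_\infty$. At each point, Hoeffding's inequality for the real and imaginary parts bounds the probability of $|\sum_iG_i|>s$ by $4e^{-s^2/(16N)}$. A union bound finishes the proof.
\end{proof}

Suppose $nL\le d$, and split the first $nL$ coordinates into groups $x^1,\ldots,x^n$ of size $L$. For $f$ holomorphic near $K$, set
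\[
\Pi f=\int_{\mathbb T^n}f(\zeta_1x^1,\ldots,\zeta_nx^n,0)\,\overline{\zeta_1\cdots\zeta_n}\,d\zeta,
\]
where $d\zeta$ is normalized Haar measure. Thus $\Pi f$ is the part of the Taylor series that is linear in each group and involves no other variable. The integral formula shows that $\Pi$ increases neither $\|\cdot\|$ nor $\|\cdot\|_\infty$.

\begin{lemma}[Projection of a network]\label{lem:proj}
Let $n\ge2$. If $g_{\rm bd}$ has width $H$, there are scalars $\tau_{hk}$ and vectors $w_h^i\in\CC^L$ such that
\begin{equation}\label{eq:rank}
\Pi f_k=\sum_{h=1}^H\tau_{hk}\prod_{i=1}^n\langle w_h^i,x^i\rangle\qquad\text{for all }k>nL.
\end{equation}
The same form holds for $k=0$, with $H$ the width of $g_{\rm int}$.
\end{lemma}
\begin{proof}
The projection annihilates constants and univariate functions, and hence the coordinate blocks. It sends $\sigma(z_0+\sum_i\langle w^i,x^i\rangle)$ to $\sigma^{(n)}(z_0)\prod_i\langle w^i,x^i\rangle$. The first $nL$ coordinates occupy the same positions in $\theta_{-k}$ for every $k>nL$, so only $z_0$ depends on $k$.
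\end{proof}

We also need the mixed-norm inequality of \citet{Littlewood} and \citet{BH}.

\begin{lemma}[Mixed norms]\label{lem:mixed}
Let $E$ be an $n$-linear form. For any one of its groups, say the first,
\[
\sum_{i_1}\Bigl(\sum_{i_2,\ldots,i_n}|E_{i_1\cdots i_n}|^2\Bigr)^{1/2}\le2^{(n-1)/2}\|E\|_\infty.
\]
\end{lemma}
\begin{proof}
Write $E=\sum_ix^1_iG_i$. Then $\sum_i|G_i|\le\|E\|_\infty$ on the torus. A linear form $G$ satisfies $\|G\|_{L^4}^4\le2\|G\|_{L^2}^4$ there. Induction with Minkowski's inequality gives $\|G_i\|_{L^4}^4\le2^{n-1}\|G_i\|_{L^2}^4$. H\"older's inequality $\|G_i\|_{L^2}^3\le\|G_i\|_{L^1}\|G_i\|_{L^4}^2$ now gives $\|G_i\|_{L^2}\le2^{(n-1)/2}\|G_i\|_{L^1}$. Sum over $i$ and apply Parseval's identity.
\end{proof}

\section{Proof of Theorem~\ref{thm:hol}}\label{app:hol}
\subsection{Upper bounds}
We apply the summation method of \citet{Babenko} on complex lines. Let $u(\zeta)=\sum_lu_l\zeta^l$ be holomorphic near $|\zeta|\le\rho$. Integrate $\rho^{-N}e^{-\mathrm iNt}u(\rho e^{\mathrm it})$ against the Poisson kernel $\sum_{j\in\mathbb Z}\rho^{-|j|}e^{\mathrm ijt}$, which is positive and has mean one. The result is $\sum_lu_l\rho^{l-N-|l-N|}$. Therefore
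\begin{equation}\label{eq:babenko}
\Bigl|u(1)-\sum_{l<N}(1-\rho^{-2(N-l)})u_l\Bigr|\le\rho^{-N}\max_{|\zeta|=\rho}|u(\zeta)|.
\end{equation}
Let $F_k^{(l)}$ be the homogeneous part of $F_k$ of degree $l$ in $x$, and put
\[
P_k=\sum_{l=1}^n(1-\rho^{-2(n+1-l)})F_k^{(l)}.
\]
For $x\in K$, apply \eqref{eq:babenko} to $\zeta\mapsto(F_k-F_k(c))(\zeta x)$ with $N=n+1$, and to $\zeta\mapsto(\partial_jF_k)(\zeta x)$ with $N=n$. The two approximants are $P_k(x)$ and $\partial_jP_k(x)$. Hence $\|F_k-F_k(c)-P_k\|\le\rho^{-n-1}$, and \eqref{eq:reduce} holds.

If $F_k$ is separable, so is $P_k$, and each univariate part costs at most $\lceil n/2\rceil$. This proves the upper bounds in~(i). In general, write $P_k=\sum_{|\alpha|\le n-1}x^\alpha\ell_\alpha(x)$ with linear forms $\ell_\alpha$. There are at most $\binom{d+n-1}{n-1}$ terms, and each costs at most $n2^n$ by Lemma~\ref{lem:cost}. This proves \eqref{eq:hol-upper}.

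\subsection{Lower bounds}
We first prove \eqref{eq:hol-lower}. Take $n$ groups of size $L=\lfloor d/(2n)\rfloor\ge2$. In the interior case let $\mathcal J=\{0\}$ and $H=\Hi(\cH,\eta)$. In the boundary case let $\mathcal J$ consist of the last $\lceil d/2\rceil$ faces, and let $H=\Hb(\cH,\eta)$. Put $J=|\mathcal J|$.

Let $V$ be the space of tuples $(P_k)_{k\in\mathcal J}$ of $n$-linear forms in these groups, with norm $\max_k\|P_k\|$. Its dimension is $N=JL^n$. Let $V_H\subset V$ be the set of tuples of the form \eqref{eq:rank}.

\smallskip\noindent\textbf{Step 1: iterating the approximation.} Let $P\in V$ have norm at most one. Define $F_k=\rho^{-n}P_k+\text{constant}$ for $k\in\mathcal J$, and let the other $F_k$ be constant. Choosing the constants to satisfy \eqref{eq:identities} gives a target in $\cH$. Approximate it and apply $\rho^n\Pi$. By Lemma~\ref{lem:proj}, $P$ lies within $\vartheta=\rho^n\eta\le e^{-\delta}$ of $V_H$.

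The set $V_H$ is invariant under scalar multiplication, and $V_H+V_{H'}\subset V_{H+H'}$. We may therefore apply this conclusion to successive residuals. For every $P\in V$ and every integer $t\ge1$, we obtain
\begin{equation}\label{eq:iterate}
\widetilde P\in V_{tH}\qquad\text{with}\qquad\|P-\widetilde P\|\le\vartheta^t\|P\|.
\end{equation}

\smallskip\noindent\textbf{Step 2: recovering signs.} By Lemma~\ref{lem:random}, at least half of the $n$-linear forms with coefficients $\pm1$ have supremum norm at most $CnL^{(n+1)/2}$. Call a tuple \emph{good} if all its components are such forms. Since $L^n\ge4$, there are at least $2^{N-J}\ge2^{3N/4}$ good tuples.

For a good tuple $P$, choose $\widetilde P$ as in \eqref{eq:iterate}. By \eqref{eq:bernstein}, Lemma~\ref{lem:mixed} and the Cauchy--Schwarz inequality, the moduli of all $N$ coefficients of $P-\widetilde P$ sum to at most
\[
J(2L)^{(n-1)/2}\,\vartheta^t\,\frac{Cn^2}{r_0}L^{(n+1)/2}\le\frac{Cn^22^{n/2}\vartheta^t}{r_0}\,N.
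\]
This is at most $N/20$ for some $t\le Cn/\delta$, where from now on $C$ may depend on $r_0$. The real parts of the coefficients of $\widetilde P$ then have the same signs as those of $P$, except in at most $N/20$ positions. A Hamming ball of radius $N/20$ has at most $2^{0.29N}$ points. Hence the real parts of elements of $V_{tH}$ realize at least $2^{N/3}$ sign vectors.

\smallskip\noindent\textbf{Step 3: counting sign vectors.} Sign counting is a standard tool for lower bounds on ridge approximation \citep{Maiorov}. We use the theorem of \citet{Warren} in the form given by \citet{GJ}: $N$ real polynomials of degree at most $D$ in $p\le N$ real variables realize at most $(8eDN/p)^p$ sign vectors in $\{-1,0,1\}^N$. If they realize $2^{N/3}$ vectors, then $(N/p)\log2\le3\log(8eDN/p)$, and so
\begin{equation}\label{eq:warren}
p\ge\frac N{C\log(2D)}.
\end{equation}
This also holds trivially when $p>N$.

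The real parts of the coefficients of elements of $V_{tH}$ are polynomials of degree $D=n+1$ in $p=2tH(nL+J)$ real variables. Thus
\[
H\ge\frac{\delta JL^n}{Cn\log(2n)(nL+J)}.
\]
In the interior case $J=1$. In the boundary case $J\ge d/2$ and $nL+J\le d$. Since $L\ge d/(4n)$ and $n\ge2$, both bounds in \eqref{eq:hol-lower} follow after absorbing powers of $n$ into $C^{n-1}$.

\smallskip\noindent\textbf{Separable targets.} Take $n=1$ and $L=\lfloor d/2\rfloor\ge4$. The targets in Step~1 are now affine, and hence separable. Let $H$ be the worst-case width of the coordinate block under consideration. Redefine $V_H$ as the set of tuples $(\Pi f_k)_{k\in\mathcal J}$ produced by coordinate-only networks in which that block has width at most $H$. Blocks can be scaled and added, so Steps~1 and~2 apply unchanged.

Each coefficient of an element of $V_{tH}$ is a quotient $A/B$ with $B\ne0$, where $A$ and $B$ are polynomials of degree $O(tH)$ in $O(tH)$ real parameters. The implied constants depend only on $p_e$ and $p_b$. The real part of $A/B$ has the sign of the real polynomial $\Re(A\overline B)$. Either $tH>N$, or \eqref{eq:warren} applies with $D=O(N)$. In both cases $H\ge N/(C\log d)$. Finally, $N\asymp d$ in the interior case and $N\asymp d^2$ in the boundary case.\qed

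\section{Proof of Theorem~\ref{thm:lap}}\label{app:lap}
For one measure $\nu$ with transform $\phi$, let $Z$ have law $e^{-c^{\mathsf T}z}\nu(dz)/\phi(c)$, and put $X_j=-r_jZ_j$. Then
\[
F(\theta)-F(c)=\log\psi(x),\qquad \psi(x)=\E e^{\langle X,x\rangle}.
\]
The moment condition in \eqref{eq:class} becomes $\E e^{\rho|X|_1}\le e^M$. It implies $|\psi|\le e^M$ and $|\psi-1|\le e^M-1$ on the polydisc of radius $\rho$.

Conversely, let $X$ be any nonpositive random vector with all exponential moments. Undoing the tilt and normalizing the mass produces a measure $\nu$ corresponding to $X$. If $X_k=0$, this measure is carried by the $k$th face. We may therefore specify examples through $\psi$. Components of a target that are not specified are taken to be constant.

\subsection{Upper bounds}\label{app:lap-upper}
By \eqref{eq:reduce}, it suffices to approximate $\log\psi$ within $\eta/4$ by a polynomial that has no constant term and whose cost satisfies the stated bound. The polynomial constructed below involves only those coordinates $x_j$ for which $X_j$ is not identically zero. We may assume that $X$ is not identically zero.

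\smallskip\noindent\textbf{Truncation.} We have $\Re\log\psi\le M$ on the polydisc of radius $\rho$. By Carath\'eodory's coefficient inequality on complex lines, the homogeneous part of degree $l$ has modulus at most $2M\rho^{-l}$ on $K$. By \eqref{eq:bernstein}, truncation at degree $n$ causes an error of at most $(2M/r_0)\sum_{l>n}l\rho^{-l}$. This is at most $\eta/8$ for the stated $n$, if $C=C(\rho)$ is large enough.

Put $P_l=\E\langle X,x\rangle^l/l!$ and $a_l=\E|X|_1^l/l!$. For a nonempty sequence $\kappa=(l_1,\ldots,l_j)$ of positive integers, write
\[
|\kappa|=\sum_il_i,\qquad P_\kappa=\prod_iP_{l_i},\qquad a_\kappa=\prod_ia_{l_i},\qquad \tau_\kappa=\frac\eta8\prod_i\frac1{2l_i(l_i+1)}.
\]
The Taylor polynomial of $\log\psi=\log(1+\sum_{l\ge1}P_l)$ of degree $n$ is $\sum_{|\kappa|\le n}(-1)^{j+1}P_\kappa/j$. Moreover $\sum_\kappa\tau_\kappa=\eta/8$, because $\sum_{l\ge1}1/(2l(l+1))=1/2$. It remains to approximate each $P_\kappa$ within $\tau_\kappa$.

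\smallskip\noindent\textbf{Sampling one product.} Set $y_\kappa=|\kappa|a_\kappa/(r_0\tau_\kappa)$. If $y_\kappa\le1$, then $\|P_\kappa\|\le\tau_\kappa$, and we omit this term.

Otherwise, take independent vectors $W_1,\ldots,W_j$, where $W_i$ has the law of $X/|X|_1$ after weighting by $|X|_1^{l_i}$. Then
\[
P_\kappa=a_\kappa\E G,\qquad G=\prod_i\langle W_i,x\rangle^{l_i},\qquad\|G\|_\infty\le1.
\]
Apply Lemma~\ref{lem:random} to copies of $G-\E G$, and use \eqref{eq:bernstein}. Some average of at most $Cd|\kappa|y_\kappa^2$ realizations of $a_\kappa G$ lies within $\tau_\kappa$ of $P_\kappa$. By Lemma~\ref{lem:cost}, each realization costs at most $|\kappa|\prod_i(l_i+1)$. Since $|\kappa|\le\prod_i(l_i+1)$, the average costs at most
\begin{equation}\label{eq:one}
\frac{Cd}{(r_0\eta)^2}\prod_{i=1}^j4(l_i+1)^9a_{l_i}^2.
\end{equation}

\smallskip\noindent\textbf{Summing the costs.} Suppose that $0<t\le1$ satisfies
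\begin{equation}\label{eq:generating}
\sum_{l\ge1}4(l+1)^9a_l^2t^{2l}\le\tfrac12.
\end{equation}
Then the products in \eqref{eq:one}, summed over $|\kappa|\le n$, total at most $t^{-2n}\sum_{j\ge1}2^{-j}=t^{-2n}$.

Jensen's inequality gives $(t\rho)^la_l\le\E e^{t\rho|X|_1}-1\le e^{tM}-1$. Choose $M_0>0$ so that
\[
4(e^{M_0}-1)^2\sum_{l\ge1}(l+1)^9\rho^{-2l}\le\tfrac12.
\]
Then \eqref{eq:generating} holds with $t=\min\{1,M_0/M\}$, which proves~(i).

\subsection{Lower bounds}
Take five groups of size $L=\lfloor d/10\rfloor$, and put $\lambda=Me^{-5\rho}$. Assume $\eta\le\lambda/8$, and let $D=\min\{L,\lfloor(\lambda/(8\eta))^2\rfloor\}\ge1$. For $1\le a\le L$, define
\[
\log\psi_a(x)=\frac\lambda{LD}\sum_{i=1}^L\sum_{j=1}^D\bigl(e^{-x^1_i-x^2_j-x^3_i-x^4_j-x^5_a}-1\bigr).
\]
Each $\psi_a$ is a compound Poisson transform. It has no zeros, and $\log\psi_a(-\rho,\ldots,-\rho)\le M$. In the interior case, put $J=1$ and assign $\psi_1$ to $F_0$. In the boundary case, put $J=L$ and assign $\psi_a$ to the face $5L+a$. Both targets belong to $\cL$.

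To any $J$-tuple of five-linear forms, associate a square matrix of size $N=LDJ$. Its rows and columns are indexed by triples $(i,j,a)$ with $i\le L$, $j\le D$ and $a\le J$. The entry in row $(i,j,a)$ and column $(i',j',a')$ is the coefficient of
\[
x^1_i\,x^2_j\,x^5_a\,x^3_{i'}\,x^4_{j'}
\]
in the $a'$th form. The projected target has matrix $-\frac\lambda{LD}I$. By \eqref{eq:rank}, the projected network has a matrix of rank at most $H$, where $H$ is the width of the relevant interaction block.

Let $E$ be the network's matrix minus the target's. Then $E$ acts as $\frac\lambda{LD}I$ on a subspace of dimension at least $N-H$. The sum of its singular values is therefore at least $(N-H)\lambda/(LD)$. On the other hand, this sum is at most the sum of the Euclidean norms of its columns. For fixed $a'$, apply the Cauchy--Schwarz inequality in $j'$ and Lemma~\ref{lem:mixed} to the third group. The norms of these columns sum to at most $4\sqrt D\,\eta$. Hence
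\[
N-H\le\frac{LD}\lambda\cdot4J\sqrt D\,\eta\le\frac N2.
\]
Thus $H\ge LDJ/2$, which proves both bounds in~(ii).

\subsection{Growth of the accuracy exponent}
\noindent\textbf{A form of high rank.} Fix a power of two $L=2^s$ with $\sqrt L\ge22e^{2\gamma\rho}$. We use a Walsh version of the forms of \citet{BH}:
\[
G(u)=\sum_{i_1,\ldots,i_{2\gamma}\in\mathbb F_2^s}(-1)^{i_1\cdot i_2+i_2\cdot i_3+\cdots+i_{2\gamma-1}\cdot i_{2\gamma}}\,u^1_{i_1}\cdots u^{2\gamma}_{i_{2\gamma}}.
\]
This is a product of $2\gamma-1$ Walsh matrices, each of norm $\sqrt L$, with diagonal matrices between them and a vector at each end. Therefore $|G(u)|\le L^{\gamma+1/2}(\max|u^b_i|)^{2\gamma}$.

Arrange the coefficients of $G$ in a matrix, with the odd-numbered indices as rows and the even-numbered indices as columns. The exponent of $-1$ equals
\[
i_2\cdot(i_1+i_3)+i_4\cdot(i_3+i_5)+\cdots+i_{2\gamma}\cdot i_{2\gamma-1},
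\]
which is a nondegenerate pairing. The matrix is thus a Hadamard matrix of order $L^\gamma$.

\smallskip\noindent\textbf{The target.} Let $J\ge2$ be even, and put $\eta=L^{-J}$. Assume $d\ge2\gamma LJ$, a condition of the form $d\ge C\log(1/\eta)$. Take $J$ disjoint copies $x[1],\ldots,x[J]$ of the $2\gamma$ groups of variables. With exponentials taken coordinatewise, set
\[
\Phi(x)=\frac\varepsilon J\sum_{b=1}^JG(e^{-x[b]}-1),\qquad\varepsilon=L^{-\gamma-1/2}e^{-2\gamma\rho}.
\]
Then $|\Phi|\le1$ on the closed polydisc of radius $\rho$, and $\Phi(0)=0$. Expanding gives
\[
\Phi(x)=\sum_yA_y(e^{-\langle y,x\rangle}-1),\qquad A_y\in\RR,\qquad\sum_y|A_y|\le A:=\varepsilon(2L)^{2\gamma}.
\]
Each $y\in\{0,1\}^d$ in this sum is supported in one copy and has at most $2\gamma$ nonzero entries. Let $\Psi$ be the same sum with $|A_y|$ in place of $A_y$. Both $e^{\Psi+\Phi}$ and $e^{\Psi-\Phi}$ are compound Poisson transforms, so their average
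\[
\psi=e^\Psi\cosh\Phi
\]
is the transform of a probability law. It has no zeros on the polydisc of radius $\rho$, because $|\Phi|<\pi/2$ there. The moment condition holds with $M=Ae^{2\gamma\rho}+1$, which does not depend on $J$. Assign $\psi$ to $F_0$.

\smallskip\noindent\textbf{The rank bound.} Apply $\Pi$ with all $2\gamma J$ groups. It annihilates $\Psi$ and the powers $\Phi^l$ with $l<J$, since each of their terms omits a copy. It also annihilates the powers with $l>J$, since they vanish to order greater than $2\gamma J$.

The product $\cosh z=\prod_{i\ge1}\bigl(1+4z^2/((2i-1)^2\pi^2)\bigr)$ shows that the coefficient of $z^J$ in $\log\cosh z$ has modulus at least $(2/J)(2/\pi)^J\ge4^{-J}$. Consequently
\[
\Pi\log\psi=\Lambda\prod_{b=1}^JG(x[b]),\qquad|\Lambda|\ge4^{-J}\frac{J!}{J^J}\varepsilon^J\ge\Bigl(\frac\varepsilon{11}\Bigr)^J.
\]
Arrange this form as a matrix, separating odd and even groups in every copy. We obtain $\Lambda$ times a Hadamard matrix of order $N=L^{\gamma J}=\eta^{-\gamma}$. All its singular values equal $|\Lambda|\sqrt N$. By the choice of $L$,
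\[
|\Lambda|N\ge(11e^{2\gamma\rho}\sqrt L)^{-J}\ge2\eta.
\]
An $\eta$-approximation with interior interaction width $H$ gives a matrix of rank at most $H$. By Parseval's identity, it lies within $\eta$ of the target matrix in Frobenius norm. Restricting the difference to its kernel gives $(N-H)|\Lambda|^2N\le\eta^2\le|\Lambda|^2N^2/4$. Hence $H\ge3N/4$, which proves~(iii).\qed

\section{Proof of Theorem~\ref{thm:rbm}}\label{app:rbm}
\noindent\textbf{Stationary moments.} We use the comparison of \citet[Lemma~3.1]{KW}; see also \citet{BC}. Start $Z$ at zero. Let $Z^+(t)=B(t)-vt+Y^+(t)$ be reflected coordinatewise and also started at zero. The regulator $Y$ is the least nondecreasing process starting at zero that keeps $\mu t+B(t)+RY(t)$ nonnegative \citep[Chapter~7]{CY}.

The process $R^{-1}Y^+(t)-R^{-1}(\mu+v)t$ is nondecreasing, and substituting it for $Y$ gives $Z^+$. It therefore dominates $Y$. Since $R^{-1}\ge I$ entrywise, we obtain
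\[
Z(t)\le R^{-1}Z(t)\le R^{-1}Z^+(t).
\]
Each $Z_i^+(t)$ is stochastically smaller than an exponential variable with mean $\Sigma_{ii}/(2v_i)$. Under the stability condition, $Z(t)$ converges in law to $\nu_0$ \citep{HW,BC}. Minkowski's inequality and Fatou's lemma now give, for $Z\sim\nu_0$,
\begin{equation}\label{eq:moments}
\E Z_j^l\le l!\,\xi_j^l\qquad(l=1,2,\ldots).
\end{equation}

Put $X_j=-r_jZ_j$ and $a=\sum_jr_j\xi_j\le1/4$. A second use of Minkowski's inequality gives $\E|X|_1^l\le l!\,a^l$. Hence $\E e^{3|X|_1/2}\le8/5$, and $|\phi_0-1|\le3/5$ on $D(0,3r/2)$. Thus $F_0$ is holomorphic there, and the truncation in Appendix~\ref{app:lap-upper} applies with $\rho=3/2$ and $M=\log(8/5)$.

\smallskip\noindent\textbf{Sampling without the factor $d$.} Keep $P_\kappa$ and $\tau_\kappa$ as in Appendix~\ref{app:lap-upper}, but now put $a_l=(2a)^l$ and define $a_\kappa$ and $y_\kappa$ accordingly. With independent copies $X^{(i)}$ of $X$, we have
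\[
P_\kappa=\E G,\qquad G=\prod_i\frac{\langle X^{(i)},x\rangle^{l_i}}{l_i!}=\sum_\alpha G_\alpha x^\alpha.
\]
By H\"older's inequality and \eqref{eq:moments},
\[
\frac1{l!}\sum_{j_1,\ldots,j_l}\|X_{j_1}\cdots X_{j_l}\|_{L^2}\le\frac{\sqrt{(2l)!}}{l!}\,a^l\le a_l.
\]
Independence then gives $\sum_\alpha\|G_\alpha\|_{L^2}\le a_\kappa$. In particular $\|P_\kappa\|_\infty\le a_\kappa$, so terms with $y_\kappa\le1$ may again be omitted.

For the other terms, let $\overline G$ be the average of $N$ independent copies of $G$. Then
\[
\E\|\overline G-P_\kappa\|_\infty\le\sum_\alpha\E|\overline G_\alpha-\E G_\alpha|\le a_\kappa/\sqrt N.
\]
By \eqref{eq:bernstein}, $N=\lceil y_\kappa^2\rceil$ samples suffice for error $\tau_\kappa$. The cost bound \eqref{eq:one} therefore holds without the factor $d$.

Finally, $\sum_{l\ge1}4(l+1)^9\,100^{-2l}<1/2$, so \eqref{eq:generating} holds with $t=\min\{1,1/(200a)\}\ge1/50$. The total cost is at most $C(r_0\eta)^{-2}t^{-2n}$, where $n\le C(1+\log(1/(r_0\eta)))$ and all constants are absolute. This is at most $C(r_0\eta)^{-\gamma}$ for an absolute $\gamma$. If $a\le1/200$, then $t=1$, and we may take $\gamma=2$.\qed

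\end{document}
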